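# Sinks in Personalized PageRank: A Proof by One Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Local algorithms for personalized pagerank slow down at nodes of high degree. Sarkar and Moore proposed making such nodes into sinks. Their main theorem is an exact formula for the resulting change in personalized pagerank, which they prove with the Sherman–Morrison lemma. The formula also follows from the classical decomposition of walks at their first visit to the sink. We give a proof that needs neither tool. After one cancellation, the equation defining pagerank in the graph with sinks becomes the equation defining pagerank in the original graph, with a different restart vector. The argument holds for every finite weighted directed graph and every start distribution. It treats any number of sinks at once, so the degree bound on the error follows without induction. We also give complete proofs of the companion results on discounted hitting times.

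## 1 Introduction

Link prediction and graph search often rank nodes by their personalized pagerank from a query node. Local algorithms compute these scores by spreading probability along edges, which is expensive at a node with many neighbors. Sarkar and Moore [5] avoid this cost by letting the walk stay at such a node once it arrives. They quantify the effect in two theorems that hold for arbitrary graphs. The central one (Theorem 3.1 of [5]) gives the exact change caused by one sink. The other (Theorem 3.5 of [5]) expresses discounted hitting times through personalized pagerank. From these they derive error bounds for undirected graphs.

Their proof regards a sink as a change in the transition matrix, and therefore has to update a matrix inverse. We regard it as a change in the restart vector. Pagerank is linear in that vector, so there is no inverse to update. The theorems are those of [5], and our contribution is the short derivation of the sink formula and its consequences.

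Section 2 gives the definitions and discusses earlier work. Section 3 proves both theorems and the degree bound. Section 4 compares the proof with the known alternatives. The appendix contains the calculation for the error in hitting times.

## 2 Background and Related Work

Throughout, $G$ is a finite graph, possibly directed and weighted, with row-stochastic transition matrix $P$. The restart probability is $\alpha\in(0,1)$, and $e_i$ is the indicator vector of node $i$. Inequalities between vectors are entrywise.

**PERSONALIZED PAGERANK.** For any real vector $r$, let $PPV(r)$ be the solution $v$ of

$$v=\alpha r+(1-\alpha)P^Tv. \tag{1}$$

We write $PPV(r,j)$ for its entry at $j$, and $PPV(i,j)$ for $PPV(e_i,j)$. Since $P$ is stochastic, the geometric series

$$\Pi=\alpha\sum_{t\ge0}(1-\alpha)^tP^t=\alpha\big(I-(1-\alpha)P\big)^{-1}$$

converges. Hence (1) has the unique solution $\Pi^Tr$, which is linear in $r$, and $PPV(i,j)=\Pi(i,j)$. The series also shows that $\Pi$ is stochastic and that $PPV(i,i)\ge\alpha>0$. These are the only facts about pagerank that we use.

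**DISCOUNTED HITTING TIME.** A walk starts at $i$. It ends on reaching $j$, and otherwise ends with probability $\alpha$ after each step. Its expected length $h_\alpha(i,j)\ge 0$ is given by

$$h_\alpha(j,j)=0,\qquad h_\alpha(i,j)=1+(1-\alpha)\sum_kP(i,k)\,h_\alpha(k,j)\quad(i\ne j). \tag{2}$$

**HUBS AND FIRST PASSAGE.** Splitting a walk at its first visit to a set is a classical technique for Markov chains. Boldi et al. [3, Lemma 3.1] give a concise recent account. The Hubs Theorem of Jeh and Widom [4] is a decomposition of the same kind. It writes a pagerank vector as a partial vector plus a combination of the pagerank vectors of designated hubs. Vial and Subramanian [6, equation (6)] reformulate it using a chain that restarts whenever it meets a hub. Our identity (3) below is a version of this decomposition, and we do not claim the identity itself as new.

**RESIDUAL VECTORS.** The closest technique comes from the push algorithms of Berkhin [2] and of Andersen, Chung and Lang [1]. In [1], an approximation is written as $PPV(r-c)$, and its error is bounded by comparing the residual $c$ with the degree vector. We borrow both ideas. Wei and Yang [7] describe the limit of pushing inside a fixed set by a linear system, and compute its residual algebraically. The observation behind our proof is that the pagerank vector of the graph with sinks already holds both objects. Its entries outside the sinks are the approximation, and its entries at the sinks are the residual.

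No result from these papers is used in the proofs below.

## 3 Proposed Work

To turn a nonempty set $S$ of nodes into sinks, replace the outgoing edges of each $s\in S$ by a self-loop of probability one. All other rows of $P$ stay the same. A hat marks quantities in the new graph, as in $\hat P$, $\widehat{PPV}$ and $\hat h_\alpha$.

### 3.1 Effect on Personalized Pagerank

The intuition is that a sink withholds probability from the rest of the graph. Subtracting the same amount from the restart vector at that node has the same effect.

**Theorem 3.1** (Sarkar and Moore [5, Theorem 3.1]). *Let a single node $s$ of $G$ be made a sink. For every start distribution $r$ and every node $i\ne s$,*

$$\widehat{PPV}(r,i)=PPV(r,i)-PPV(s,i)\,\frac{PPV(r,s)}{PPV(s,s)}.$$

*Proof.* For any set $S$ of sinks, write $\widehat{PPV}(r)=x+c$, where $x$ vanishes on $S$ and $c$ vanishes outside $S$. We have $\hat P^Tx=P^Tx$ because the rows outside $S$ are unchanged, and $\hat P^Tc=c$ because the rows in $S$ are self-loops. So equation (1) for the new graph reads

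$$x+c=\alpha r+(1-\alpha)(P^Tx+c),\qquad\text{that is,}\qquad x=\alpha(r-c)+(1-\alpha)P^Tx.$$

This is equation (1) for the original graph, with restart vector $r-c$. Therefore

$$x=PPV(r)-PPV(c). \tag{3}$$

For $S=\{s\}$, this says that $x(i)=PPV(r,i)-c(s)\,PPV(s,i)$ for all $i$. At $i=s$ the left side is zero, so $c(s)=PPV(r,s)/PPV(s,s)$. At $i\ne s$ the left side is $\widehat{PPV}(r,i)$. $\square$

The proof also gives the value at the sink itself: $\widehat{PPV}(r,s)=c(s)=PPV(r,s)/PPV(s,s)$.

Next we show that sinks of high degree cause little error. Suppose $G$ is undirected, with weights $w_{ij}=w_{ji}\ge0$, degrees $d_i=\sum_jw_{ij}>0$, and $P(i,j)=w_{ij}/d_i$. Put $d_S=\min_{s\in S}d_s$.

**Lemma 3.2** ([5, Lemmas 3.3 and 3.4]). *Let $G$ be undirected, and let the nodes of $S$ be made sinks. For every start distribution $r$ and every $i\notin S$,*

$$0\le PPV(r,i)-\widehat{PPV}(r,i)\le\frac{d_i}{d_S}.$$

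*Proof.* By (3), the difference equals $PPV(c,i)$. The vector $c$ is supported on $S$ and its entries are probabilities, so $0\le c\le d/d_S$. Symmetry of the weights gives $P^Td=d$, and hence $PPV(d)=d$ by (1). Since $\Pi$ has nonnegative entries,

$$0\le PPV(c)\le PPV(d)/d_S=d/d_S.\qquad\square$$

Symmetry was used only to get $P^Td=d$. The lemma therefore also holds for directed graphs in which each node has equal weighted in-degree and out-degree.

### 3.2 Effect on Hitting Time

In Theorem 3.1, changing the right side of a linear system at one node produced a multiple of one row of $\Pi$. For hitting times the same reasoning produces a multiple of one column. This is the standard argument for Green's functions, and it replaces the conditioning on first visits sketched in [5].

**Theorem 3.3** (Sarkar and Moore [5, Theorem 3.5]). *For all nodes $i,j$ of any graph $G$,*

$$h_\alpha(i,j)=\frac1\alpha\left[1-\frac{PPV(i,j)}{PPV(j,j)}\right].$$

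*Proof.* Put $u(i)=1-\alpha h_\alpha(i,j)$. Equation (2) becomes $u(j)=1$ and $u(i)=(1-\alpha)(Pu)(i)$ for $i\ne j$. Thus $(I-(1-\alpha)P)u$ is a multiple of $e_j$, and so $u$ is a multiple of $\Pi e_j$. The condition $u(j)=1$ forces $u(i)=\Pi(i,j)/\Pi(j,j)$. $\square$

Combining this with Lemma 3.2 bounds the error in hitting times. For one sink, the following is inequality (5) of [5].

**Lemma 3.4.** *Let $G$ be undirected, and let the nodes of $S$ be made sinks. For all nodes $i,j$,*

$$\big|\hat h_\alpha(i,j)-h_\alpha(i,j)\big|\le\frac{d_j}{\alpha^2d_S}.$$

The proof is in the appendix.

## 4 Results

We compare the proof of Theorem 3.1 with the other routes known to us. All of them need the basic facts about $\Pi$ from Section 2, so we count only the work beyond those facts.

### 4.1 Substitution vs. Matrix Updates

The proof in [5] writes $\hat P$ as a rank-one update of $P$ and applies the Sherman–Morrison lemma. The resulting fraction involves $PPV(P^Te_s)$, which is removed from the numerator and denominator by a further identity relating $PPV(P^Tr)$ to $PPV(r)$. For several sinks, that proof adds the sinks one at a time. It then uses a first-visit lemma, a telescoping sum, monotonicity across the intermediate graphs, and reversibility. Here a single cancellation gives (3) for all sinks together, and the bound follows from $c\le d/d_S$.

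One could instead start from the general increment formula of [3, Lemma 4.2]. Its correction to the restart vector is spread over $s$ and the out-neighbors of $s$, so the term $PPV(P^Te_s)$ must again be eliminated. One could also quote the Schur complement formula for the inverse of a principal submatrix. That formula contains the substance of the theorem, so quoting it only moves the work elsewhere.

### 4.2 Substitution vs. First Passage

The simplest earlier route we know is the first-passage decomposition. A complete proof along that route has four steps:

1. Express pagerank in both graphs as a sum of weights of walks.
2. Define the total weights of walks that avoid $s$ and of walks that first reach $s$ at their last node. Factor the sum over walks that meet $s$, by a bijection or by the strong Markov property.
3. Identify the walks of $G$ that avoid $s$ with the walks of the new graph that end outside $s$.
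4. Evaluate at $s$ to find the unknown first-passage weight.

Our proof keeps the last step and replaces the first three by one rearrangement of the defining equation. It uses no walks, stopping times or limiting push process. Its only auxiliary objects are $x$ and $c$, the two parts of the vector being computed.

## 5 Conclusion

Outside the sinks, the pagerank of the modified graph is the pagerank of the original graph with the mass held by the sinks subtracted from the restart vector. This can be read directly from the defining equation. Evaluating at a single sink gives the formula of Sarkar and Moore in full generality. Comparing the subtracted mass with the degree vector gives their error bound for any set of sinks.

## 6 Appendix

**PROOF OF LEMMA 3.4.** Both hitting times are nonnegative, and both are at most $1/\alpha$ by Theorem 3.3. If $j\in S$, then $d_j/d_S\ge1$ and the claim follows at once.

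Suppose $j\notin S$, and put

$$a=PPV(i,j)-\widehat{PPV}(i,j),\qquad b=PPV(j,j)-\widehat{PPV}(j,j),\qquad q=\frac{\widehat{PPV}(i,j)}{\widehat{PPV}(j,j)}.$$

By Lemma 3.2, both $a$ and $b$ lie in $[0,d_j/d_S]$. By Theorem 3.3 in the new graph, $q=1-\alpha\hat h_\alpha(i,j)$, so $q\in[0,1]$. Hence $|a-qb|\le d_j/d_S$. Applying Theorem 3.3 in the original graph as well,

$$\alpha\big(\hat h_\alpha(i,j)-h_\alpha(i,j)\big)=\frac{PPV(i,j)-q\,PPV(j,j)}{PPV(j,j)}=\frac{a-qb}{PPV(j,j)}.$$

The denominator is at least $\alpha$, which gives the bound. $\square$
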